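# A Strong Szegő Theorem for Gaussian Feedback Capacity under Summable Canonical Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary Gaussian channel whose noise spectrum is nonwhite and bounded away from zero and infinity. Its $n$-block feedback capacity is shown to equal $C_{FB}-E/n+o(1/n)$, with $0<E<\infty$, whenever the canonical correlations between the past and the future of the noise are summable. Without feedback, square summability, which is the hypothesis of Szegő's strong limit theorem, already gives an error $O(1/n)$. With feedback, summability cannot be replaced by any weaker bound on the canonical correlations. For every power and every positive, nonincreasing, nonsummable sequence, there is a continuous spectrum whose canonical correlations lie below that sequence and for which $n$ times the error tends to infinity. In these examples the divergence comes from the unstable zeros of the optimal noise-to-output filter.

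## I. Introduction

A message is to be sent over the channel $Y_i=X_i+Z_i$ with noiseless feedback and average power at most $P>0$. The noise is stationary and Gaussian, with spectral density $S$ and $n\times n$ covariance matrix $K_n$. We assume throughout that
$$S\text{ is not constant},\qquad 0<m\le S\le M<\infty .$$
Logarithms are natural, and $\int$ denotes the mean over the unit circle.

Cover and Pombra [1] introduced the $n$-block feedback capacity
$$C_{FB,n}=\max_{K_V,B_n}\frac1{2n}\log\frac{\det\big(K_V+(I+B_n)K_n(I+B_n)'\big)}{\det K_n},\tag{1}$$
where $K_V\succeq0$, $B_n$ is strictly lower triangular, and $\operatorname{tr}(K_V+B_nK_nB_n')\le nP$. Kim [2] identified its limit as
$$C_{FB}=\sup_{S_V,B}\frac12\int\log\frac{S_V+|1+B|^2S}{S},\tag{2}$$
where $S_V\ge0$, $B$ is strictly causal, and $\int(S_V+|B|^2S)\le P$.

The passage from (1) to (2) is a feedback analogue of Szegő's first limit theorem. That theorem has a second-order companion, the strong limit theorem [3], [4]:
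$$I_n:=\frac12\Big(\log\det K_n-n\int\log S\Big)\ \uparrow\ I_\infty=\frac12\sum_{k\ge1}k\,(\log S)_k^2 ,$$
where subscripts denote Fourier coefficients. The constant $I_\infty$ is the mutual information between the past and the future of the noise. It is finite exactly when their canonical correlations $\rho_1\ge\rho_2\ge\cdots$ are square summable [5].

Without feedback, this constant bounds the cost of a finite block. Kim [2, Section III] proves that the nonfeedback capacities satisfy
$$0\le n(C-C_n)\le I_n.\tag{3}$$
His treatment of feedback runs in parallel, but has no counterpart to the upper bound in (3). We therefore ask about
$$\Delta_n:=n\,(C_{FB}-C_{FB,n}),$$
the total information lost by confining a feedback code to $n$ channel uses. Does it converge? Does the past–future information control it?

The answer is that the relevant quantity is $\sum\rho_j$, not $\sum\rho_j^2$. In Theorem V.1 we prove that if $\sum\rho_j<\infty$, then at every power
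$$C_{FB,n}=C_{FB}-\frac En+o\Big(\frac1n\Big),\qquad 0<E<\infty .$$
By Peller's theorem [5], the hypothesis says that $S$ lies in the Besov class $B^1_{1,1}$. It covers all rational spectra and all spectra of class $C^{1+\epsilon}$ that meet our standing assumption.

Theorem VI.2 shows that the hypothesis is sharp. Given $P$ and a positive nonincreasing sequence with $\sum t_j=\infty$, we construct a continuous spectrum with $\rho_j\le t_j$ and $\Delta_n\to\infty$, although $n(C-C_n)$ stays bounded. The construction rests on Theorem VI.1, which determines the order of $\Delta_n$ when the noise and optimal output spectra are sufficiently regular. We also find that the worst error over an $\alpha$-Hölder class, $0<\alpha<1$, has order $n^{-\alpha}$ (Corollary IV.2). Without feedback it is $O(n^{-2\alpha})$ for $\alpha<1/2$.

Work following [2] has concentrated on the limit (2). Li and Elia [6] and Liu and Han [7] developed ways to compute it. Gattami [8] and Sabag, Kostina, and Hassibi [9] expressed it as a finite convex program for state-space noise. Derpich and Østergaard [10] found a gap in Kim's argument for setting $S_V=0$. That step was repaired by Fay and Sabag [11] for rational spectra and, for the value of the supremum, by Su, Xu, and Han [12] in general; we do not use it. Su and Han [13] built optimal codes for rational spectra from the zeros of $1+B$.

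For rational spectra, the exponential convergence of the Riccati recursion in [2] leads one to expect $\Delta_n=O(1)$. We know of no earlier proof that $\Delta_n$ converges, even for first-order noise, and of no earlier convergence rate for nonrational spectra.

Our method borrows three devices. The first is the Boyd–Ordentlich convex form of (1), described in [2], [14]. The second is the periodic repetition of a block code, as in [2]. The third is localization by a quadratic partition of unity, known as the IMS formula in the theory of Schrödinger operators [15]. We use it to cut an optimal block solution open and insert a stretch of the stationary solution.

Section II collects the analytic tools. Section III treats the two optimization problems and gives conditions under which the optimal filter is bounded. Section IV bounds $\Delta_n$ from both sides. Section V proves the limit theorem, and Section VI its sharpness.

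## II. Mathematical Preliminaries

### A. Toeplitz Matrices, Hankel Matrices, and Canonical Correlations

Spectra and filters have real Fourier coefficients. We call $f$ *anticausal* if $f_k=0$ for $k\ge1$. We identify $L^2$ with $\ell^2(\mathbb Z)$, so that multiplication by $f$ has matrix $(f_{i-j})$.

Let $\Pi_+$, $\Pi_-$, and $\Pi_n$ project onto the indices $i\ge0$, $i<0$, and $0\le i<n$. Put
$$T(f)=\Pi_+f\Pi_+,\qquad T_n(f)=\Pi_nf\Pi_n,\qquad \Gamma(f)=(f_{i+j+1})_{i,j\ge0}.$$
Thus $K_n=T_n(S)$, and $\Gamma(f)$ is $\Pi_+f\Pi_-$ with the negative indices reflected. Singular values (approximation numbers) are written $s_j$. The operator, trace, and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$.

Define $\langle f,g\rangle_n=\sum_k\min(|k|,n)f_kg_k$ and $[f]_n=\langle f,f\rangle_n$. Expanding in Fourier series gives $[f]_n=\|(I-\Pi_n)f\Pi_n\|_2^2$ and
$$\begin{aligned}\langle f,g\rangle_n&=n\int f\bar g-\operatorname{tr}\big(T_n(f)T_n(g)'\big)\\&=\frac12\operatorname{Re}\iint\big(f(z)-f(\zeta)\big)\overline{\big(g(z)-g(\zeta)\big)}\,\Big|\sum_{k=0}^{n-1}(z\bar\zeta)^k\Big|^2.\end{aligned}\tag{4}$$
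The *Krein algebra* $\mathcal K$ consists of the bounded $f$ with $\sup_n[f]_n<\infty$. Equivalently, $\Pi_+f\Pi_-$ and $\Pi_-f\Pi_+$ are Hilbert–Schmidt. By (4), $\mathcal K$ is closed under products and under composition with Lipschitz maps.

Let $H$ be the outer function with $|H|^2=S$ and $H(0)>0$. The canonical correlations are
$$\rho_j=s_j\big(T(S)^{-1/2}\,\Gamma(S)\,T(S)^{-1/2}\big).$$
We have $\Gamma(S)=\Gamma(H)T(H)$ and $T(S)\Gamma(1/S)=-\Gamma(S)T(1/S)$. Hence the $j$th singular values of $\Gamma(S)$, $\Gamma(H)$, and $\Gamma(1/S)$ are all comparable to $\rho_j$, with constants depending only on $m$ and $M$.

Widom's identity [16] reads
$$K_n=T_n(H)T_n(H)'+N_n,\qquad N_n=\Pi_n\Gamma(H)^2\Pi_n,\qquad \operatorname{tr}N_n=[H]_n.\tag{5}$$
Since $\det T_n(H)=H(0)^n$ and $\|T_n(H)^{-1}\|^2\le1/m$, it yields
$$2mI_n\le[H]_n\le c(m,M)\sum_{j\le n}\rho_j^2.\tag{6}$$

**Lemma II.1 (Slow cutoffs).** *Let $f$ be bounded and even, with $\|\Gamma(f)\|_1<\infty$. Let $\chi:\mathbb Z\to[0,1]$ have total variation at most $2$ and steps $|\chi_{i+1}-\chi_i|\le\eta$. Then the trace norm of the matrix $\big((\chi_i-\chi_j)^2f_{i-j}\big)$ tends to zero with $\eta$, uniformly in $\chi$.*

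*Proof.* The matrix is the double commutator $[\chi,[\chi,f]]$. The commutator of $f$ with a unit step has trace norm $2\|\Gamma(f)\|_1$. Writing $\chi$ as a constant plus a sum of steps, we get
$$\|[\chi,[\chi,f]]\|_1\le8\|\Gamma(f)\|_1 .$$
Rotating $f$ multiplies $\Gamma(f)$ on both sides by diagonal unitaries, and this action is continuous in trace norm. So the Hankel matrices of the Fejér means of $f$ converge to $\Gamma(f)$ in trace norm, and it suffices to treat trigonometric polynomials. For these, the absolute values of all the entries sum to at most $2\eta\sum_kk^2|f_k|$. ∎

The next lemma is a form of Widom's asymptotic inversion formula [16].

**Lemma II.2.** *Suppose $\sum\rho_j^2<\infty$. There is a trace class operator $L$ on $\ell^2(\mathbb Z_{\ge0})$ such that, in trace norm,*
$$K_n^{-1}=T_n(1/S)-L_n-J_nL_nJ_n+o(1),$$
*where $L_n=\Pi_nL\Pi_n$ and $J_n$ reverses the $n$ coordinates.*

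*Proof.* Let $\Lambda$ be multiplication by $1/S$. Split $\mathbb Z$ into $a=\{0,\dots,n-1\}$ and its complement $b$. Block inversion gives
$$K_n^{-1}=T_n(1/S)-\Lambda_{ab}\Lambda_{bb}^{-1}\Lambda_{ba}.$$
The set $b$ consists of two half-lines. Accordingly, $\Lambda_{ab}$ has the two blocks $\Pi_n\Gamma(1/S)$ and $J_n\Pi_n\Gamma(1/S)$, whose Hilbert–Schmidt norms are bounded in $n$.

The operator $\Lambda_{bb}\succeq I/M$ has diagonal blocks $T(1/S)$. Its off-diagonal blocks $((1/S)_{n+i+j+1})$ tend to zero in norm. Take $L=\Gamma(1/S)T(1/S)^{-1}\Gamma(1/S)$. ∎

### B. Hardy Spaces and Blaschke Products

For $|a|<1$ let $p_a(z)=(1-|a|^2)/|z-a|^2$. The oscillation that underlies the Garsia norm [17] is
$$\operatorname{osc}_af=\inf_{c\in\mathbb C}\Big(\int|f-c|^2p_a\Big)^{1/2}.$$
For $f\in H^2$ the infimum is attained at $c=f(a)$. For $f,g\in H^2$,
$$(1-|a|^2)|f'(a)|\le\operatorname{osc}_af\le\operatorname{osc}_a(f+\bar g).\tag{7}$$
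At $a=0$ this is Parseval's identity, and a Möbius change of variable gives the general case. Put
$$\Omega(H)=\sup_{|\zeta|=1}\int_0^1\operatorname{osc}_{r\zeta}H\ \frac{dr}{1-r^2}.$$

**Lemma II.3.** *$\Omega(H)$ is finite if $\sum\rho_j<\infty$. It is also finite if $S$ is $\alpha$-Hölder, $0<\alpha<1$, with a bound depending only on $\alpha$, $m$, $M$, and the Hölder constant.*

*Proof.* We use the theorem of Peller and Coifman–Rochberg [5], [18]: if $\Gamma(H)$ is trace class, then
$$H=c_0+\sum_jc_j\varphi_{b_j},\qquad \varphi_b(z)=\frac{z-b}{1-\bar bz},\qquad |b_j|<1,\qquad\sum_j|c_j|<\infty .$$
Since $(\operatorname{osc}_a\varphi_b)^2=1-|\varphi_b(a)|^2$,
$$\Omega(\varphi_b)\le\int_{-1}^1\frac{\sqrt{1-|b|^2}}{(1-|b|r)\sqrt{1-r^2}}\,dr=\pi .$$
Subadditivity proves the first claim.

If $S$ is $\alpha$-Hölder, then so is $H$, by Privalov's theorem [19]. Therefore $(\operatorname{osc}_{r\zeta}H)^2\le c\int|z-\zeta|^{\alpha}p_{r\zeta}\le c'(1-r)^{\alpha}$, which proves the second. ∎

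Let $u$ be a Blaschke product with zeros $a_1,a_2,\dots$, and let $\Pi_u$ project onto $H^2\ominus uH^2$. We need two standard facts [20]. The operator $\Pi_+u\Pi_-$ is a partial isometry onto this space. The space has an orthonormal basis $\{e_j\}$, the Malmquist basis, with $|e_j|^2=p_{a_j}$ on the circle.

### C. Matrix Inequalities

**Lemma II.4 (Diggavi–Cover [21]).** *For fixed $V\succeq0$, the function $K\mapsto\log\det(K+V)-\log\det K$ is convex on positive definite matrices.*

The Hermitian case follows from the real one by the usual real representation of complex matrices.

**Lemma II.5.** *Let $U$ be an isometry from $\mathbb R^N$ into a Hilbert space, and let $X$ be bounded, positive, and invertible there. Then $\log\det(U'XU)\ge\operatorname{tr}\big(U'(\log X)U\big)$.*

*Proof.* For a unit vector $x$, Jensen's inequality gives $\log\langle Ux,XUx\rangle\ge\langle Ux,(\log X)Ux\rangle$. Sum over an orthonormal eigenbasis of $U'XU$. ∎

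## III. The Block Problem and the Stationary Problem

In the Boyd–Ordentlich form of (1), the variables are the output covariance $\Sigma$ and the unit lower triangular matrix $A=I+B_n$. One maximizes $\log\det\Sigma$ subject to
$$\begin{bmatrix}\Sigma&A\\A'&K_n^{-1}\end{bmatrix}\succeq0\tag{8}$$
and
$$\operatorname{pow}(\Sigma,A):=\operatorname{tr}\Sigma-2\operatorname{tr}(AK_n)+\operatorname{tr}K_n\le nP.$$
Condition (8) says that $\Sigma\succeq AK_nA'$. Let $(\Sigma_n,A_n)$ be any maximizer, and let $K_{V,n}=\Sigma_n-A_nK_nA_n'$.

**Lemma III.1.** *If $(\Sigma,A)$ satisfies (8) and has power at most $nP+e$, where $e\ge0$, then $\log\det\Sigma_n\ge\log\det\Sigma-e/P$.*

*Proof.* The pair $(K_n,I)$ satisfies (8) with zero power. So $\theta(\Sigma,A)+(1-\theta)(K_n,I)$ is feasible for $\theta=nP/(nP+e)$. Its objective is at least $\log\det\Sigma+n\log\theta$, and $n\log\theta\ge-e/P$. ∎

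In (2) we allow all even $S_V\ge0$ in $L^1$ and all $B\in H^2$ with $B(0)=0$. Because $S\ge m$, the supremum is attained [2, Appendix], [12, Proposition 2.1]. Write
$$F=1+B,\qquad S_Y=S_V+|F|^2S.$$
The following is Kim's optimality condition, in a form that does not presuppose $S_V=0$.

**Proposition III.1.** *A feasible pair $(S_V,B)$ is optimal if and only if it uses power $P$ and, for some $\lambda>0$,*
$$S_Y=\max\{\lambda,|F|^2S\}\quad\text{and}\quad S-wFS\ \text{is anticausal},\qquad\text{where } w=1-\lambda/S_Y.\tag{9}$$

*Proof.* The function $C_{FB}(\cdot)$ is concave [2], nondecreasing, and unbounded. It therefore has a positive supergradient $1/(2\lambda)$ at $P$. An optimal pair then has power exactly $P$ and maximizes
$$\int\big(\lambda\log S_Y-S_Y+2S\operatorname{Re}F\big)\tag{10}$$
with no power constraint. Conversely, a maximizer of (10) with power $P$ is optimal.

Maximizing pointwise over $S_V$ gives the first condition in (9). The integrand becomes $\psi(|F|^2S)+2S\operatorname{Re}F$, where $\psi(s)=\max_{y\ge s}(\lambda\log y-y)$. The function $\psi$ is concave and nonincreasing, with bounded continuous derivative $-(1-\lambda/s)^+$. So the integral is concave in $F$, and its derivative in a strictly causal direction $h\in H^2$ is $2\operatorname{Re}\int(S-wFS)\bar h$. This vanishes for all such $h$ exactly when the second condition holds. ∎

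We fix an optimal pair and a number $\lambda$ satisfying (9). Note that $0\le w<1$ and $w|F|^2S=S_Y-\lambda$.

For rational spectra, $F$ is bounded [2, Section VII]. We need this for a wider class.

**Proposition III.2.** *We have $\|FH\|_\infty\le\max\{2\sqrt\lambda,H(0)\}+2\,\Omega(H)$. In particular, $F$ and $S_Y$ are bounded if $\sum\rho_j<\infty$ or if $S$ is Hölder continuous.*

*Proof.* Let $G=FH$ and $q(y)=\lambda y/\max\{\lambda,|y|^2\}$, so that $wG=G-q(G)$. Dividing the anticausal function in (9) by $\bar H$ shows that $H-G+q(G)$ is anticausal. By (7),
$$\operatorname{osc}_aG\le\operatorname{osc}_aH+\operatorname{osc}_aq(G).\tag{11}$$

We claim that $|q(y)-q(y_0)|\le\frac12|y-y_0|$ for all $y$ whenever $|y_0|\ge2\sqrt\lambda$. By scaling, take $\lambda=1$. If $|y|\ge1$, the left side equals $|y-y_0|/|yy_0|$. If $|y|<1$, it equals $|1-y\bar y_0|/|y_0|$, and
$$|1-y\bar y_0|^2-|y-y_0|^2=(1-|y|^2)(1-|y_0|^2)\le0 .$$
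This proves the claim.

At a point where $|G(a)|\ge2\sqrt\lambda$, the claim with $y_0=G(a)$ gives $\operatorname{osc}_aq(G)\le\frac12\operatorname{osc}_aG$. By (7) and (11),
$$(1-|a|^2)|G'(a)|\le2\operatorname{osc}_aH$$
at every such point. Since $G(0)=H(0)$, we may integrate this along a radius, starting from the last point at which $|G|\le\max\{2\sqrt\lambda,H(0)\}$. This gives the bound, and Lemma II.3 gives the last assertion. ∎

## IV. Bounds on the Finite-Block Loss

Put $\delta_n=n\int\log S_Y-\log\det\Sigma_n$, so that
$$\Delta_n=I_n+\tfrac12\delta_n.\tag{12}$$
Truncating the stationary solution gives an upper bound.

**Proposition IV.1.** *If $F$ is bounded, then*
$$\Delta_n\le I_n+\frac{\|F\|_\infty^2[H]_n+2|\langle F,S\rangle_n|}{2P}\le c\sum_{j\le n}\rho_j,\tag{13}$$
*where $c$ depends only on $m$, $M$, $P$, and an upper bound for $\|F\|_\infty$.*

*Proof.* Take $A=T_n(F)$ and $\Sigma=T_n(S_Y)+AN_nA'$. We have $AT_n(H)=T_n(FH)$ and $T_n(FH)T_n(FH)'\preceq T_n(S_Y)$. So (5) gives $\Sigma\succeq AK_nA'$. Lemma II.5 gives $\log\det\Sigma\ge\log\det T_n(S_Y)\ge n\int\log S_Y$. By (4),
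$$\operatorname{pow}(\Sigma,A)=nP+\operatorname{tr}(AN_nA')+2\langle F,S\rangle_n .$$
Lemma III.1 now proves the first inequality. The second follows from (6), $\rho_j\le1$, and
$$|\langle F,S\rangle_n|=\big|\operatorname{tr}\big(\Pi_n\Gamma(F)\Gamma(S)\Pi_n\big)\big|\le\|F\|_\infty\sum_{j\le n}s_j(\Gamma(S)).\qquad∎$$

In the other direction, $\Delta_n$ controls the distance from the block optimum to the stationary one. Let $A_{n,j}(z)=\sum_i(A_n)_{ij}z^i$ represent the $j$th column of $A_n$.

**Proposition IV.2.** *For every $n$,*
$$2\lambda\Delta_n\ge\operatorname{tr}\big(T_n(w)K_{V,n}\big)+m\sum_{j=0}^{n-1}\int w\,|A_{n,j}-z^jF|^2.\tag{14}$$
*If $S_Y$ is bounded, then also*
$$m\|A_n\|^2\le\|\Sigma_n\|\le\|S_Y\|_\infty(2+4\Delta_n).\tag{15}$$

*Proof.* To a function $f$ on the circle associate the $n\times n$ matrix function
$$f^\sharp(z)_{ij}=\frac1n\sum_{\zeta^n=z}f(\zeta)\,\zeta^{j-i}.$$
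It is obtained from $\operatorname{diag}(f(\zeta))$ by conjugation with the unitary matrix $(\zeta^{-i}/\sqrt n)_{i,\zeta}$. Hence $f\mapsto f^\sharp$ respects products, adjoints, and order. Also $\int f^\sharp=T_n(f)$.

Repeating the block solution periodically produces an output with matrix spectral density
$$\Theta=K_{V,n}+A_nS^\sharp A_n',\qquad\int\Theta=\Sigma_n .$$
Apply Lemma II.4 with $V=A_n^{-1}K_{V,n}(A_n')^{-1}$, together with Jensen's inequality. Since $\det A_n=1$,
$$2nC_{FB,n}\le\int\log\det\Theta-n\int\log S .$$
Let $\phi=1/S_Y$, let $\mu_i(z)$ be the eigenvalues of $\phi^\sharp\Theta$, and put $D=\sum_i(\mu_i-1-\log\mu_i)\ge0$. Then
$$2\Delta_n\ge-\int\log\det(\phi^\sharp\Theta)=\int D+n-\int\operatorname{tr}(\phi^\sharp\Theta).\tag{16}$$

To evaluate the last two terms, set $g=wFS$. By (9), $g_k=S_k$ for $k\ge1$. Since $A_n$ is unit lower triangular and $F$ is causal with $F_0=1$,
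$$\operatorname{tr}\big(A_nT_n(g)'\big)=\operatorname{tr}(A_nK_n)+n(g_0-S_0),$$
$$\int(S_Y-\lambda)=\int F\bar g=\int FS+g_0-S_0 .$$
Define
$$R=\operatorname{tr}\big(T_n(w)K_{V,n}\big)+\int\operatorname{tr}\Big(w^\sharp(A_n-F^\sharp)S^\sharp(A_n-F^\sharp)^*\Big).$$
Expand the square, and use the two identities above and $w^\sharp=I-\lambda\phi^\sharp$:
$$\begin{aligned}R&=\int\operatorname{tr}(w^\sharp\Theta)-2\operatorname{tr}\big(A_nT_n(g)'\big)+n\int(S_Y-\lambda)\\&=\operatorname{pow}(\Sigma_n,A_n)-nP+\lambda\Big(n-\int\operatorname{tr}(\phi^\sharp\Theta)\Big).\end{aligned}$$
Here we also used $P=\int(S_Y-2FS+S)$. The power constraint and (16) now give
$$2\Delta_n\ge\int D+R/\lambda.\tag{17}$$
Since $S^\sharp\succeq mI$, the diagonalization above shows that $R$ is at least the right side of (14). This proves (14).

For (15), note that $\mu\le2+2(\mu-1-\log\mu)$ for all $\mu>0$. Thus $\|\Theta\|\le\|S_Y\|_\infty(2+2D)$ pointwise. Integrate, and use (17) and $\Sigma_n\succeq mA_nA_n'$. ∎

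**Corollary IV.1.** *For every $n$, $\ \Delta_n\ge\frac m{2\lambda}\int w|B|^2>0$.*

*Proof.* The last column of $A_n$ is $A_{n,n-1}=z^{n-1}$, so (14) gives the first inequality.

If $w=0$ almost everywhere, then $S$ is real and anticausal by (9), hence constant. If $B=0$, then $S-wS=\min\{S,\lambda\}$ is constant for the same reason. As $S$ is not constant, this forces $S\ge\lambda$, so $S_V=0$ and the power is zero. Both cases are excluded. A nonzero $H^2$ function vanishes only on a null set, so $\int w|B|^2>0$. ∎

Thus convergence is never faster than $1/n$. For rough spectra it can be much slower.

**Corollary IV.2.** *Fix $P$, $0<\alpha<1$, $m<1<M$, and $\ell>0$. Over the spectra with $m\le S\le M$ and $\alpha$-Hölder constant at most $\ell$, the supremum of $C_{FB}-C_{FB,n}$ lies between two positive multiples of $n^{-\alpha}$.*

*Proof.* We have $\lambda\le\int S_Y\le2(P+M)$. So Lemma II.3 and Proposition III.2 bound $\|F\|_\infty$ uniformly on the class. A trigonometric polynomial of degree $d$ has a Hankel matrix of rank at most $d$. Jackson's approximation theorem [19] therefore gives $\rho_j=O(j^{-\alpha})$ uniformly, and (13) gives the upper bound.

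For the lower bound take $S=|1+\gamma z^n|^2$ with $\gamma=\gamma_0n^{-\alpha}$. This belongs to the class for a small fixed $\gamma_0\le1/2$. Here $K_n=(1+\gamma^2)I$, so $C_{FB,n}\le\frac12\log(1+P)$.

Substituting $z^n$ for $z$ in Kim's filter for first-order moving average noise [2, Section VI] gives $C_{FB}\ge-\log x$, where $x\in(0,1)$ solves $x^{-2}=1+P/(1-\gamma x)^2$. Then $x\ge(1+4P)^{-1/2}$ and $x^{-2}\ge1+P+2P\gamma x$. So the gap is at least a constant times $\gamma$. ∎

On the same class, (3) and (6) give $C-C_n=O(n^{-2\alpha})$ for $\alpha<1/2$ and $C-C_n=O(1/n)$ for $\alpha>1/2$.

## V. The Strong Limit Theorem

**Theorem V.1.** *Suppose $S$ is nonconstant, bounded away from zero and infinity, and $\sum_j\rho_j<\infty$. Then for every $P>0$ the limit*
$$E=\lim_{n\to\infty}n\,(C_{FB}-C_{FB,n})$$
*exists, and*
$$0<\frac m{2\lambda}\int w|B|^2\le E\le I_\infty+\frac{\|F\|_\infty^2\|\Gamma(H)\|_2^2+2\|F\|_\infty\|\Gamma(S)\|_1}{2P}<\infty .$$

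*Proof.* By Proposition III.2, $F$ and $S_Y$ are bounded. Corollary IV.1 and the proof of Proposition IV.1 place every $\Delta_n$ between the stated bounds. By (15), $\sup_n\|A_n\|<\infty$.

Since $I_n$ converges, it remains by (12) to prove that the bounded sequence $\delta_n$ converges. We show that
$$\delta_N\le\delta_n+o(1)\qquad\text{for all }N\ge2n.\tag{18}$$
Here and below, $o(1)$ tends to zero as $n\to\infty$, uniformly in $N\ge2n$. This implies $\limsup\delta_N\le\liminf\delta_n$.

*Step 1: Splicing.* Let $\vartheta_i$ equal $0$ for $i\le n/3$, equal $\pi/2$ for $i\ge2n/3$, and be linear in between. Define
$$\chi_1(i)=\cos\vartheta_i,\qquad\chi_2(i)=\sin\vartheta_i\,\cos\vartheta_{i-N+n},\qquad\chi_3(i)=\sin\vartheta_{i-N+n}.$$
Then $\chi_1^2+\chi_2^2+\chi_3^2=1$. Each $\chi_a$ satisfies the hypothesis of Lemma II.1 with $\eta=3\pi/(2n)$.

Within $\{0,\dots,N-1\}$, $\chi_1$ is supported in the first $n$ indices and $\chi_3$ in the last $n$. When these two windows are identified, $\chi_1^2$ and $\chi_3^2$ add up to one. The function $\chi_2$ vanishes outside $\{0,\dots,N-1\}$, and therefore $\sum_i\chi_2(i)^2=N-n$.

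The map $Ux=(\chi_1x,\chi_2x,\chi_3x)$ is an isometry from $\mathbb R^N$ into $\mathbb R^n\oplus\ell^2(\mathbb Z)\oplus\mathbb R^n$. Set
$$\begin{aligned}\Sigma&=U'(\Sigma_n\oplus S_Y\oplus\Sigma_n)U,\\ A&=U'(A_n\oplus F\oplus A_n)U,\\ Q&=U'\big(K_n^{-1}\oplus\tfrac1S\oplus K_n^{-1}\big)U,\end{aligned}$$
where the middle summands are multiplication operators. The matrix $A$ is unit lower triangular, and $\|A\|$ is bounded. By (8) and $S_Y\ge|F|^2S$,
$$\begin{bmatrix}\Sigma&A\\A'&Q\end{bmatrix}\succeq0,\qquad Q\succeq I/M.\tag{19}$$

*Step 2: Entropy.* Apply Lemma II.5. The diagonal entries of $\log\Sigma_n$ are counted with total weight $\cos^2\vartheta_i+\sin^2\vartheta_i=1$, so
$$\log\det\Sigma\ge\log\det\Sigma_n+(N-n)\int\log S_Y.\tag{20}$$

*Step 3: Power.* The same count gives $\operatorname{tr}\Sigma=\operatorname{tr}\Sigma_n+(N-n)\int S_Y$. In $\operatorname{tr}(AK_N)$, substitute
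$$\chi_a(i)\chi_a(j)=\tfrac12\chi_a(i)^2+\tfrac12\chi_a(j)^2-\tfrac12\big(\chi_a(i)-\chi_a(j)\big)^2.\tag{21}$$
Summed over $a$, the first two terms contribute exactly $\operatorname{tr}(A_nK_n)+(N-n)\int FS$. The third term pairs $A_n$ or $F$, both bounded in operator norm, with a matrix whose trace norm is $o(1)$ by Lemma II.1 for $f=S$. Hence
$$\operatorname{pow}(\Sigma,A)=\operatorname{pow}(\Sigma_n,A_n)+(N-n)P+o(1)\le NP+o(1).\tag{22}$$

*Step 4: Feasibility.* We claim that $\|Q-K_N^{-1}\|_1=o(1)$. Insert Lemma II.2 for both copies of $K_n^{-1}$. The Toeplitz parts contribute $\sum_a\chi_aT_N(1/S)\chi_a$. This is $T_N(1/S)+o(1)$ in trace norm, by (21) and Lemma II.1 for $f=1/S$.

Four corner terms remain. On its window, $\chi_1$ equals one on the first third and zero on the last third. Since $L$ is trace class, conjugation by $\chi_1$ keeps the left corner term and removes the right one, up to $o(1)$ in trace norm. Likewise, $\chi_3$ keeps only the right corner term. Thus
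$$Q=T_N(1/S)-L_N-J_NL_NJ_N+o(1)=K_N^{-1}+o(1),$$
as claimed. It follows that $\|K_N-Q^{-1}\|_1\le M^2\|Q-K_N^{-1}\|_1=o(1)$.

Now put $\tilde\Sigma=\Sigma+A\,|K_N-Q^{-1}|\,A'$, where $|\cdot|$ is the matrix absolute value. By (19), $\Sigma\succeq AQ^{-1}A'$, so $\tilde\Sigma\succeq AK_NA'$. The pair $(\tilde\Sigma,A)$ still satisfies (20) and the bound in (22). Lemma III.1 gives
$$\log\det\Sigma_N\ge\log\det\Sigma_n+(N-n)\int\log S_Y-o(1),$$
which is (18). ∎

*Remark V.1.* Suppose in addition that $w$ is bounded away from zero. Then (14) shows that $\|A_n-T_n(F)\|_2$ and the total message power $\operatorname{tr}K_{V,n}$ stay bounded, for every choice of block optimizers.

## VI. Nonsummable Canonical Correlations

Under a regularity assumption on the optimal output, the two bounds of Section IV have the same order, whether or not the $\rho_j$ are summable.

**Theorem VI.1.** *Suppose that $S_Y$ is bounded and that $S$ and $\sqrt w$ belong to $\mathcal K$. Then there are constants $0<c_1<c_2$ such that, for all $n$,*
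$$c_1\big(1+[\sqrt w\,F]_n\big)\le\Delta_n\le c_2\big(1+[\sqrt w\,F]_n\big).$$
*In particular, $\Delta_n$ is bounded if $\sqrt w\,F\in\mathcal K$ and tends to infinity otherwise.*

*Proof.* Extend $A_n$ by zero to $\ell^2(\mathbb Z)$. The sum in (14) is then $\|\sqrt w\,(A_n-F\Pi_n)\|_2^2$. Since $A_n=\Pi_nA_n$,
$$[\sqrt w\,F]_n^{1/2}=\|(I-\Pi_n)\sqrt w\,F\,\Pi_n\|_2\le\|\sqrt w\,(A_n-F\Pi_n)\|_2+[\sqrt w]_n^{1/2}\|A_n\| .$$
By (14) and (15), the right side is $O(\sqrt{1+\Delta_n})$. Together with Corollary IV.1, this proves the lower bound.

For the upper bound, let $b=\sqrt{wS}\in\mathcal K$. Since $F$ is causal, (9) gives $\langle F,S\rangle_n=\langle F,b^2F\rangle_n$. For real $b_1,b_2$ and complex $y_1,y_2$,
$$\operatorname{Re}\big[(y_1-y_2)\overline{(b_1^2y_1-b_2^2y_2)}\big]=|b_1y_1-b_2y_2|^2-(b_1-b_2)^2\operatorname{Re}(y_1\bar y_2).$$
Using this in the double integral (4), we obtain
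$$|\langle F,S\rangle_n|\le[bF]_n+\|F\|_\infty^2[b]_n\le2M[\sqrt w\,F]_n+\|F\|_\infty^2\big(2[\sqrt S]_n+[b]_n\big).$$
The last term is bounded. So are $I_n$ and $[H]_n$, by (6). Now apply (13). ∎

**Corollary VI.1.** *Under the hypotheses of Theorem VI.1, suppose that $S_V=0$ and that the inner factor $u$ of $F$ is a Blaschke product with zeros $a_j$. Then $\Delta_n$ is bounded if*
$$\sum_j\int w\,p_{a_j}<\infty,\tag{23}$$
*and tends to infinity otherwise.*

*Proof.* Write $F=uO$ with $O$ outer. Then $|O|^2=S_Y/S$ is bounded above and below. Since $S_Y=\lambda/(1-w)$ is bounded, $\log|O|\in\mathcal K$, and so $\sup_n[\log O]_n<\infty$. The exponential is Lipschitz on every left half-plane, so (4) gives $O\in\mathcal K$. Hence $h=\sqrt w\,O\in\mathcal K$.

The operator $\Pi_-hu\Pi_+=(\Pi_-h\Pi_+)u\Pi_+$ is Hilbert–Schmidt. Also
$$\Pi_+hu\Pi_-=h\,\Pi_+u\Pi_-+(\Pi_+h\Pi_--\Pi_-h\Pi_+)\,u\Pi_- ,$$
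and the last term is Hilbert–Schmidt. So $\sqrt w\,F=hu$ lies in $\mathcal K$ exactly when $\|h\Pi_u\|_2^2=\sum_j\int w|O|^2p_{a_j}$ is finite. ∎

This computation is a variant of Carleson's formula for the Dirichlet integral [22]. The zeros $a_j$ correspond to the unstable modes of the coding scheme, which in Kim's picture [2, Sections VI–VII] are set in motion by small drops of water. Condition (23) assigns each mode a price: the relative excess $w=1-\lambda/S_Y$ of the output spectrum over the water level, averaged as seen from $a_j$. We now choose the prices first and build the noise to match.

**Theorem VI.2.** *Let $P>0$, and let $t_1\ge t_2\ge\cdots>0$ satisfy $\sum t_j=\infty$. There is a continuous, strictly positive noise spectrum with $\rho_j\le t_j$ for all $j$ such that, at power $P$,*
$$\sup_n\,n(C-C_n)<\infty\qquad\text{and}\qquad n(C_{FB}-C_{FB,n})\to\infty .$$

*Proof.* Replace $t_j$ by $\min\{t_j,1/j\}$. The series still diverges, by Cauchy condensation. It suffices to find an example at some positive power, since scaling $S$ and $P$ together changes neither the capacities nor the $\rho_j$.

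*Step 1: The zeros.* Let $\omega(z)=|1-z|^2$. For $i\ge1$ choose $\zeta_i$ on the upper half of the circle with $\omega(\zeta_i)=t_{2i+1}$. Put $a_{2i-1}=r_i\zeta_i$ and $a_{2i}=r_i\bar\zeta_i$. Take $r_i<1$ so close to $1$ that $\prod r_i^2\ge1/2$ and
$$\Big(\int|\omega-t_{2i+1}|^2p_{a_j}\Big)^{1/2}\le2^{-i}\,t_{2i+1},\qquad j=2i-1,\ 2i.\tag{24}$$
Let $u$ be the Blaschke product with these zeros, normalized so that $u_0=u(0)\ge1/2$. It has real coefficients and is continuous on the circle except at $z=1$.

*Step 2: The channel.* For $0<\epsilon\le1/32$ set
$$W=\frac1{1-\epsilon+\epsilon z},\qquad w=1-|W|^{-2}=\epsilon(1-\epsilon)\,\omega,\qquad v=wW=W-1/\bar W .$$
Let $X$ be the strictly causal part of $u/\bar W=u\,(1-\epsilon+\epsilon\bar z)$, and define $H=uW-X\in H^\infty$. On the circle,
$$H=uv+(1-\epsilon)u_0+\epsilon u_1+\epsilon u_0\bar z.\tag{25}$$
Since $v(1)=0$, the function $H$ is continuous. Since $|v|\le5\epsilon$, we have $|H-u_0|\le8\epsilon\le1/4$. So $H$ is outer and $1/4\le|H|\le5/4$. It is not constant, because $u$ is not rational.

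Let $S=|H|^2$ and $F=uW/H$. Then $F(0)=1$ and $|F|^2S=|W|^2\ge1$. By (25), the function $S-wFS=\bar H(H-uv)$ is anticausal. Proposition III.1 with $\lambda=1$ shows that $(0,F-1)$ is optimal at the power $\int|X|^2$. This power is positive, since $F$ has zeros and so $F\ne1$.

*Step 3: The canonical correlations.* By (25),
$$\Pi_+H\Pi_-=(\Pi_+v\Pi_-)\,u\Pi_-+\Pi_+v\,\Pi_u(\Pi_+u\Pi_-).$$
The first term has rank at most one, because $\Gamma(v)=\Gamma(W)$. As $|v|\le2\epsilon\omega$,
$$s_1(\Gamma(H))\le5\epsilon,\qquad s_{j+1}(\Gamma(H))\le2\epsilon\,s_j(\omega\Pi_u).$$
On the closed span of the Malmquist vectors $e_j$, $j\ge2i-1$, compare multiplication by $\omega$ with the diagonal operator that multiplies $e_{2l-1}$ and $e_{2l}$ by $t_{2l+1}$. By (24), multiplication by $\omega$ has norm at most
$$t_{2i+1}+2\sum_{l\ge i}2^{-l}t_{2l+1}\le3t_{2i+1}$$
there. So $s_{2i-1}(\omega\Pi_u)\le3t_{2i+1}$, and hence $s_j(\Gamma(H))\le6\epsilon t_j$ for all $j\ge2$.

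The bounds on $|H|$ do not depend on $\epsilon$. Therefore $\rho_j\le t_j$ for all $j$ once $\epsilon$ is small enough.

*Step 4: The two losses.* We now have $\sum\rho_j^2<\infty$. So $S\in\mathcal K$, and $n(C-C_n)$ is bounded by (3) and (6).

The output spectrum $S_Y=|W|^2$ is bounded, and $\sqrt w$ is Lipschitz, so Corollary VI.1 applies. By (24),
$$\sum_j\int w\,p_{a_j}\ge\epsilon(1-\epsilon)\sum_{i\ge1}t_{2i+1}=\infty .$$
Hence $\Delta_n\to\infty$. ∎

In this example the optimal output is a first-order autoregressive process. The slow convergence comes from the phase of the optimal filter and cannot be seen in the output spectrum.

## VII. Concluding Remarks

For nonwhite spectra bounded away from zero and infinity, a positive nonincreasing envelope $\rho_j\le t_j$ guarantees $C_{FB}-C_{FB,n}=O(1/n)$ if and only if $\sum t_j<\infty$. In that case the error is asymptotic to a positive multiple of $1/n$. Three questions remain open.

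1. We have proved that $E$ exists and have bounded it, but we have no closed form, even for first-order noise. Can it be written in terms of $S$, $S_Y$, and the zeros of $F$?

2. Theorem VI.2 produces one spectrum for a given power. It does not say that $\Delta_n$ diverges for every spectrum with $\sum\rho_j=\infty$. Theorem VI.1 decides individual cases, but under hypotheses on the optimizer. Is there a criterion without them, and does $\Delta_n$ converge whenever it is bounded?

3. For spectra with jumps, $I_n$ typically grows like $\log n$. What is the corresponding law for $\Delta_n$?
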